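# Good Multiclass Distances and Why They Do Not Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two classes, the Matthews Correlation Coefficient gives random predictions a constant expected score, gives its lowest score to predictions that are wrong everywhere, and becomes a distance after taking the arccosine. Its multiclass version loses the second feature. Could a better formula keep all three? We prove that it could not. With three or more classes, a chance-corrected measure that can be continuously transformed to a distance must score some entirely wrong predictions almost as well as random guessing. This needs one mild regularity condition, and none if the distance is Euclidean. For Euclidean measures we find the exact order of the loss. If every class contains at least a fraction $\varepsilon$ of the data, the largest possible gap between total failure and chance is $1/2$ for two classes, $\Theta(\varepsilon^{1/3})$ for three, and $\Theta(\varepsilon^{2/3})$ for four or more. Finally, we characterize the good binary measures that can be transformed to distances. The Generalized Means measure $\mathrm{GM}_r$ is one of them exactly when $r\ge0$, which settles an open problem of Gösgens, Zhiyanov, Tikhonov, and Prokhorenkova.

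## 1 Introduction

Classifiers are usually evaluated against reference labels that contain some mistakes. If the performance measure is a distance, such mistakes can change the score only a little. One would also like all random predictions to have the same expected score. Gösgens et al. [1] formalized these and other requirements. They proved that a monotone binary measure cannot have an *exact* constant baseline and be *linearly* transformable to a distance.

For two classes, this conflict has a simple remedy. The arccosine of the Matthews Correlation Coefficient (CC), called Correlation Distance (CD), has an approximate baseline and all the other properties in [1]. For three or more classes, however, CC and CD lose minimal agreement and strong monotonicity, and the usual averagings do not preserve these properties either. We ask whether *any* chance-corrected multiclass distance can keep them.

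Our main result is a negative answer (Theorem 1). It holds even if nonlinear transformations are allowed and the baseline is only asymptotic. The reason is that three classes leave room for a random prediction to become wrong everywhere through changes that are negligible within every class.

The obstruction involves rare classes, so we then ask how much can be saved by excluding them. For measures that are Euclidean, as CC and CD are, we obtain matching upper and lower bounds (Theorem 2). The answers for two, three, and four classes are all different.

Finally, we determine which measures in the binary family of [1] can be transformed to distances (Theorem 3). Earlier work is discussed in Appendix A.

## 2 Measures for classification

A labeling is a map $[n]\to[m]$, where the number of classes $m$ is fixed. We consider only labelings with no empty class, so none of our results depends on how singularities are resolved. For a true labeling $A$ and a prediction $B$, the confusion matrix $\mathcal C=(c_{ij})$ has row sums $a_i$ and column sums $b_j$. A measure is a function $M(A,B)=M(\mathcal C)$, with larger values indicating better predictions.

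Accuracy is $\sum_ic_{ii}/n$. Symmetric Balanced Accuracy is $\mathrm{SBA}=\frac1{2m}\sum_i(c_{ii}/a_i+c_{ii}/b_i)$. CC is the cosine of the angle between the centered one-hot encodings $\bar A$ and $\bar B$, and $\mathrm{CD}=\frac1\pi\arccos\mathrm{CC}$. As a measure, CD is taken with a minus sign.

In the binary case we call the classes $0$ and $1$ and write
$$p=\frac{a_1}n,\quad q=\frac{b_1}n,\quad V_A=p(1-p),\quad V_B=q(1-q),\quad \mathrm{cov}=\frac{c_{11}}n-pq.$$
The Generalized Means measures are
$$\mathrm{GM}_r=\frac{\mathrm{cov}}{\big(\tfrac12V_A^r+\tfrac12V_B^r\big)^{1/r}},\qquad \mathrm{GM}_0=\mathrm{CC}=\frac{\mathrm{cov}}{\sqrt{V_AV_B}}.$$

## 3 Properties of measures

### 3.1 Known properties

We use the following properties from [1].

- *Maximal agreement:* $M\le c_{\max}$, with equality exactly on diagonal matrices.
- *Minimal agreement:* $M\ge c_{\min}$, with equality exactly on matrices with zero diagonal.
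- *Symmetry* and *class-symmetry:* $M$ is unchanged by transposition and by renaming the classes.
- *Monotonicity:* $M$ increases when one disagreement between $A$ and $B$ is resolved.
- *Strong monotonicity:* $M$ increases when a diagonal entry is raised or an off-diagonal entry is lowered, unless both matrices are diagonal or both have zero diagonal.
- *Constant baseline:* $\mathbb E\,M(A,B)=c_{\rm base}$ whenever $B$ is uniform among labelings with given class sizes.
- *Approximate constant baseline:* $M=c_{\rm base}$ whenever $c_{ij}=a_ib_j/n$ for all $i,j$.
- *Scale invariance:* $M$ depends only on $\mathcal C/n$.

We call $M$ *continuous* if it is scale-invariant and extends continuously to real nonnegative matrices with positive margins. **Throughout, all measures are bounded and have maximal agreement.**

### 3.2 Asymptotic baseline

Let $\pi$ be a distribution on $[m]^2$ with positive margins. We write $\mathbb E_\pi M$ for the expected score when the $n$ pairs $(A(x),B(x))$ are drawn independently from $\pi$. A sampled labeling outside the domain of $M$ is replaced by a fixed admissible one. The probability of this event tends to zero.

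**Definition 1.** A measure has an *asymptotic baseline* $c_{\rm base}$ if $\mathbb E_{p\otimes q}M\to c_{\rm base}$ as $n\to\infty$ for all positive probability vectors $p,q$.

A constant baseline implies this, by conditioning on class sizes. For continuous measures so does an approximate constant baseline, by the law of large numbers.

### 3.3 Metrizable and Euclidean measures

**Definition 2.** A measure is *metrizable* if there is a continuous, strictly increasing $f\colon[0,\infty)\to[0,\infty)$ with $f(0)=0$ such that $f(c_{\max}-M)$ is a metric for every $n$.

This is exactly the requirement that nearly correct reference labels give nearly correct scores. Put
$$\omega(t)=\sup\{|M(A,B)-M(A',B)| : c_{\max}-M(A,A')\le t\},$$
where the supremum is also over $n$.

**Lemma 1.** *A symmetric measure is metrizable if and only if $\omega(t)\to0$ as $t\to0$.*

**Definition 3.** A measure is *Euclidean* if for every $n$ there is a map $\Phi$ from labelings to a Euclidean space such that $c_{\max}-M(A,B)=\frac12\|\Phi(A)-\Phi(B)\|^2$.

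This covers every measure that is the cosine between some encodings of the labelings, linear or not. Examples are Accuracy, CC, and macro-averaged CC. CD is also Euclidean, since it is the probability that a random hyperplane separates $\bar A$ from $\bar B$.

If $\pi$ has margins $p,q$, its *maximal correlation* $\rho(\pi)$ is the second singular value of the matrix $(\pi_{ij}/\sqrt{p_iq_j})$. The first singular value is $1$. By the Eckart–Young theorem, every rank-one matrix $R$ satisfies
$$\rho(\pi)^2\le\sum_{i,j}\frac{(\pi_{ij}-R_{ij})^2}{p_iq_j}.\tag{1}$$

**Lemma 2.** *If $M$ is Euclidean and has an asymptotic baseline, then*
$$\limsup_{n\to\infty}|\mathbb E_\pi M-c_{\rm base}|\le\rho(\pi)\,(c_{\max}-c_{\rm base}).$$

Both lemmas are proved in Appendix B.

### 3.4 Tolerance

Two labelings are *$\delta$-close* if every class has precision and recall at least $1-\delta$.

**Definition 4.** A measure is *tolerant* if its infimum over all $\delta$-close pairs tends to $c_{\max}$ as $\delta\to0$.

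This is a weak requirement, because even the rarest class must be predicted almost perfectly. Accuracy and SBA clearly satisfy it. So do CC and CD: a $\delta$-close pair has $O(\delta(n-\max_ia_i))$ disagreements, while $\|\bar A\|^2\ge n-\max_ia_i$.

## 4 Impossibility theorem for multiclass classification

**Theorem 1.** *Let $m\ge3$, and let $M$ have an asymptotic baseline. Suppose that either*

*(i) $M$ is metrizable and tolerant, or*

*(ii) $M$ is Euclidean.*

*Then for every $\gamma>0$ there is a confusion matrix $Z$ with zero diagonal and positive off-diagonal entries such that $M(Z)>c_{\rm base}-\gamma$.*

*Proof.* Fix $0<t<1/m$, put $W=1+(m-2)t+t^3$, and let
$$p=(1,t,\dots,t,t^3)/W,\qquad q=(t^3,t,\dots,t,1)/W.$$
Draw $(A,B)$ from $p\otimes q$. Obtain $(A',B')$ by changing the label pairs of all correctly classified elements:
$$(1,1)\mapsto(2,1),\qquad (i,i)\mapsto(1,i)\quad(1<i<m),\qquad (m,m)\mapsto(m,2).$$
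The new pairs are independent with a common law $\pi$. Since $m\ge3$, this law is zero on the diagonal, and it is positive elsewhere. Hence the matrix of $(A',B')$ has the required form with probability tending to one. As $M$ is bounded, it suffices to show that $\limsup_n|\mathbb E_\pi M-c_{\rm base}|\to0$ as $t\to0$.

In case (i), the expected fraction of elements relabeled in $A$ is at most $(m-1)t^2/W$. They move only among the classes $1,\dots,m-1$, each of mass at least $t/W$. In $B$, an expected fraction of at most $t^3/W$ moves from class $m$ to class $2$, and both have mass at least $t/W$. So, with probability tending to one, $A'$ is $mt$-close to $A$ and $B'$ is $mt$-close to $B$.

On this event, tolerance gives $M(A,A'),M(B,B')\ge c_{\max}-\eta(t)$, where $\eta(t)\to0$ as $t\to0$. A metrizable measure is symmetric, so
$$|M(A',B')-M(A,B)|\le2\omega(\eta(t)).$$
The claim follows from Lemma 1 and $\mathbb E\,M(A,B)\to c_{\rm base}$.

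In case (ii), the margins of $\pi$ are entrywise at least $p/2$ and $q/2$. The matrices $\pi$ and $p\otimes q$ differ in $2m$ cells. In each of them, $(\pi_{ij}-p_iq_j)^2/(p_iq_j)$ equals $t^2/W^2$ or $t^3/W^2$. Thus (1) with $R=p\otimes q$ gives
$$\rho(\pi)\le\sqrt{8m}\;t,\tag{2}$$
and Lemma 2 applies. ∎

**Corollary 1.** *Let $m\ge3$ and let $M$ satisfy (i) or (ii). Suppose that $M$ has a constant baseline, or is continuous and has an approximate constant baseline. Then $M$ violates minimal agreement. If $M$ is scale-invariant, it also violates strong monotonicity.*

*Proof.* Together with minimal agreement, either baseline assumption gives $c_{\rm base}>c_{\min}$. This contradicts Theorem 1.

Now suppose that $M$ is scale-invariant and strongly monotone. Some matrix with nonzero diagonal scores at most $c_{\rm base}$. For the approximate baseline, take the all-ones matrix. For the exact baseline, take a worst matrix with fixed margins satisfying $a_1+b_1>n$. Adding one error gives a matrix $\mathcal C_0$ with $M(\mathcal C_0)<c_{\rm base}$.

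Let $Z$ have zero diagonal and positive off-diagonal entries. For large $k$, we reach $kZ$ from $\mathcal C_0$ by raising off-diagonal entries and then lowering diagonal ones. Hence $M(Z)=M(kZ)<M(\mathcal C_0)$ for every such $Z$, again contradicting Theorem 1. ∎

In particular, no averaging scheme can extend binary CD to a continuous, tolerant multiclass measure while preserving distance, minimal agreement, and the approximate baseline.

Any two of the three conflicting properties can be combined. Accuracy lacks only the baseline, SBA only metrizability, and CC only minimal agreement. Tolerance cannot be removed from (i) either. Take SBA and change its value on diagonal matrices to $2$. The resulting measure $M$ has minimal agreement with $c_{\min}=0$ and asymptotic baseline $1/m$. Moreover, $2-M$ is a metric, because its nonzero values lie in $[1,2]$.

We next consider two ways of restricting the problem. The proofs are in Appendices C and D.

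**Discarding rare classes.** Call a labeling *$\varepsilon$-balanced* if each class has at least $\varepsilon n$ elements. Consider Euclidean measures defined only on such labelings that have minimal agreement and an asymptotic baseline for all $p,q$ with entries above $\varepsilon$. Let $\beta_m(\varepsilon)$ be the supremum of their *gaps*
$$\frac{c_{\rm base}-c_{\min}}{c_{\max}-c_{\min}}.$$

**Theorem 2.** *As $\varepsilon\to0$, with implied constants depending only on $m$,*
$$\beta_2(\varepsilon)=\tfrac12,\qquad\beta_3(\varepsilon)=\Theta(\varepsilon^{1/3}),\qquad\beta_m(\varepsilon)=\Theta(\varepsilon^{2/3})\quad(m\ge4).$$
*These orders are attained by continuous, class-symmetric measures with an approximate constant baseline.*

For four or more classes, monotonicity makes the loss larger.

**Statement 1.** *For $m\ge4$, the supremum of the gap over monotone measures as above is $\Omega(\varepsilon)$ and $O(\varepsilon\log^2(1/\varepsilon))$.*

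**Discarding the third class.** Call a binary measure *good* if it has the form $\mathrm{cov}/N(p,q)$, is symmetric, class-symmetric, and strongly monotone, and has maximal and minimal agreement with constants $\pm1$. This is the family studied in [1, Theorem 3]. It contains every $\mathrm{GM}_r$ [1, Statement 1].

**Theorem 3.** *A good measure $M$ is metrizable if and only if, along every sequence of confusion matrices,*

*(A) $\mathrm{CC}\to0$ implies $M\to0$, and*

*(B) $M\to1$ implies $\mathrm{CC}\to1$.*

*If a good measure is Euclidean, then $|M|\le|\mathrm{CC}|$ everywhere.*

Thus CC is the largest Euclidean good measure in absolute value. We also obtain the answer to the question about Generalized Means posed in the conclusion of [1].

**Corollary 2.** *For $r\ge0$, $\mathrm{GM}_r$ is Euclidean and $\frac1\pi\arccos\mathrm{GM}_r$ is a distance. For $r<0$, $\mathrm{GM}_r$ is not metrizable. SBA is not metrizable for any $m\ge2$.*

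## 5 Conclusion and future work

The failure of minimal agreement and strong monotonicity for multiclass CC and CD is shared by all reasonable chance-corrected distances, so a practitioner has to choose. If scores must be stable under small errors in the reference labels, macro-averaged CC is a sensible option. It is Euclidean, and it is monotone with a constant baseline by [1]. If entirely wrong predictions must receive the lowest score, SBA is available, but the uniform stability of Lemma 1 is then lost.

Several quantitative questions remain. We do not know whether the logarithms in Statement 1 are needed, or what the best monotone gap is for three classes. We also do not know whether the rates in Theorem 2 can be attained with an exact constant baseline.

## A Related work

The closest work is [1], which builds on the clustering analysis of [2]. Its impossibility theorem is avoided by binary CD, and its multiclass counterexamples concern particular formulas and averagings. The multiclass CC is due to Gorodkin [3]. Opitz [4] also observes that it is not monotone. Itai and Katz [5] propose a determinantal alternative, which can give the top score to an entirely wrong prediction. Mironov and Prokhorenkova [6] prove an impossibility theorem for homophily measures of directed graphs. Their setting allows empty classes and has no distance requirement.

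Metric and Euclidean properties of individual binary coefficients are studied in [7, 8]. Versions of the asymptotic baseline appear in [2, 9].

Our two general tools rest on classical ideas. Lemma 1 is a metrization argument in the spirit of Frink [10], arranged so that the metric is a function of the given measure. Lemma 2 applies the tensorization of maximal correlation [11] to vector-valued functions, using the degree-by-degree form found in [12]. Applying it to everywhere-disagreeing labelings parallels the eigenvalue bound for orthogonal representations of graphs [13].

## B Metrizable and Euclidean measures

### B.1 Proof of Lemma 1

Put $D=c_{\max}-M$. If $f(D)$ is a metric, then
$$|f(D(A,B))-f(D(A',B))|\le f(D(A,A')).$$
Since $f^{-1}$ is uniformly continuous on $f([0,\sup D])$, we get $\omega(t)\to0$.

For the converse, let $\theta=0.9$ and $t_0>\sup D$. We choose $t_k\downarrow0$, set $f(t_k)=\theta^k$ and $f(0)=0$, interpolate linearly, and extend $f$ increasingly beyond $t_0$. Let $L_k$ be the Lipschitz constant of $f$ on $[t_k,t_0]$, with $L_0=0$. Given $t_0,\dots,t_{k-1}$, choose $0<t_k\le t_{k-1}/2$ so that
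$$L_{k-1}\,\omega(t_k)\le\theta^{k+1}/2.$$

Let $x\le y\le z$ be the values of $D$ on three distinct labelings, with $x\in(t_{k+1},t_k]$. If $k=0$, then $f(z)\le1\le f(x)+f(y)$. Otherwise we use $z-y\le\omega(t_k)$ and split $[y,z]$ at $t_{k-1}$:
$$f(z)-f(y)\le(\theta^{k-1}-\theta^{k+1})+L_{k-1}\,\omega(t_k)\le\theta^{k+1}\le f(x).$$
So $f(D)$ satisfies the triangle inequality. ∎

### B.2 Proof of Lemma 2

The singular value decomposition gives orthonormal bases $h_0=1,h_1,\dots,h_{m-1}$ of $L^2(p)$ and $g_0=1,g_1,\dots,g_{m-1}$ of $L^2(q)$ with $\mathbb E_\pi[h_kg_l]=\rho_k\mathbf 1\{k=l\}$. Here $\rho_0=1$, and $0\le\rho_k\le\rho(\pi)$ for $k\ge1$. For $\alpha\in\{0,\dots,m-1\}^n$, let
$$\Phi^p_\alpha=\mathbb E\Big[\Phi(A)\prod_xh_{\alpha_x}(A(x))\Big],$$
and define $\Phi^q_\alpha$ in the same way from $B$ and $g$.

Expand the square in Definition 3. The terms $\|\Phi(A)\|^2$ and $\|\Phi(B)\|^2$ have the same expectations under $\pi$ and $p\otimes q$, so
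$$\mathbb E_\pi M-\mathbb E_{p\otimes q}M=\sum_{\alpha\ne0}\langle\Phi^p_\alpha,\Phi^q_\alpha\rangle\prod_x\rho_{\alpha_x}.\tag{3}$$
By Parseval's identity,
$$\sum_{\alpha\ne0}\|\Phi_\alpha^p\|^2=\mathbb E\|\Phi(A)-\mathbb E\Phi(A)\|^2=c_{\max}-\mathbb E_{p\otimes p}M,\tag{4}$$
and likewise for $q$. Now apply Cauchy–Schwarz to (3). ∎

We will also need a refinement. Call the number of nonzero entries of $\alpha$ its *degree*. Let $u(i)$ be the concatenation over $x\in[n]$ of the vectors $\mathbb E[\Phi(A)\mid A(x)=i]$, and define $v(j)$ in the same way from $B$. The degree-one terms of (3) sum to
$$\mathrm{Cov}_\pi(u,v)=\mathbb E_\pi\langle u,v\rangle-\langle\mathbb E_pu,\mathbb E_qv\rangle.$$
If $0\le M\le c_{\max}=1$, then (3) and (4) give
$$\mathrm{Var}_p\,u\le1,\qquad\mathrm{Var}_q\,v\le1,\qquad|\mathbb E_\pi M-\mathbb E_{p\otimes q}M-\mathrm{Cov}_\pi(u,v)|\le\rho(\pi)^2.\tag{5}$$

## C The largest possible gap

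We normalize $c_{\min}=0$ and $c_{\max}=1$, write $\beta=c_{\rm base}$, and assume that $\beta>0$ and that $\varepsilon$ is small.

### C.1 Upper bounds in Theorem 2

If $\pi$ has zero diagonal and margins above $\varepsilon$, then $\mathbb E_\pi M\to0$, so Lemma 2 gives $\beta\le\rho(\pi)(1-\beta)$. In particular $\beta\le1/2$, and for $m=2$ this is attained by $(1+\mathrm{CC})/2$.

For $m=3$, the distribution from the proof of Theorem 1 has margins at least $t^3/4$. Taking $t=(5\varepsilon)^{1/3}$ in (2) gives $\beta=O(\varepsilon^{1/3})$.

Now let $m\ge4$. Put $\delta=2\varepsilon$, $I=\{1,2\}$, and $J=\{3,\dots,m\}$. Choose a permutation $\sigma$ without fixed points that preserves $I$ and $J$. Define
$$\pi_{i\sigma(i)}=\delta\quad(i\in[m]),\qquad\pi_{ij}=\frac{1-m\delta}{|I||J|}\quad(i\in I,\ j\in J),$$
with all other entries zero. The margin $p$ equals $\delta$ on $J$. On $I$ it is constant and at least $1/(2m)$, with $p(I)\ge1/2$. The same holds for $q$ with $I$ and $J$ exchanged.

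With $R=p\otimes q$, inequality (1) reads $\rho(\pi)^2\le\sum_{i,j}\pi_{ij}^2/(p_iq_j)-1$. The block $I\times J$ contributes at most $1$ to the sum, and each of the other $m$ nonzero cells at most $2m\delta$. Hence $\rho(\pi)^2\le2m^2\delta$.

**The degree-one part.** Translate $u$ and $v$ so that $\sum_{i\in I}u(i)=\sum_{j\in J}v(j)=0$. Then
$$\mathrm{Cov}_\pi(u,v)=\delta\sum_i\langle u(i),v(\sigma(i))\rangle-\delta^2\Big\langle\sum_{j\in J}u(j),\sum_{i\in I}v(i)\Big\rangle.$$
For a set $S$ of classes, write $u_S^2=\sum_{i\in S}\|u(i)\|^2$, and similarly for $v$. We have
$$1\ge\mathrm{Var}_p\,u\ge\sum_{j\in J}\sum_{i\in I}\delta p_i\|u(j)-u(i)\|^2\ge\tfrac12\delta u_J^2.$$
In the same way $\delta v_I^2\le2$. Therefore
$$|\mathrm{Cov}_\pi(u,v)|\le\delta(u_Iv_I+u_Jv_J)+m\delta^2u_Jv_I\le\sqrt{2\delta}\,(u_I+v_J)+2m\delta.$$
Combining this with (5),
$$\beta\le\sqrt{2\delta}\,\limsup_n(u_I+v_J)+O(\delta).\tag{6}$$

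**Using $M\ge0$.** Fix distinct $i,j\in I$ and let $h=(\mathbf 1_i-\mathbf 1_j)/\sqrt{2p_i}$, which has mean $0$ and variance $1$ under $p$. For $0\le s\le1/m$, the formula $\pi^s_{kl}=p_kp_l(1-s\,h(k)h(l))$ defines a distribution with both margins $p$. We may take $h_1=h$, $g_1=-h$, $\rho_1=s$, and $\rho_k=0$ for $k\ge2$. Then (3) becomes
$$\mathbb E_{\pi^s}M=\mathbb E_{p\otimes p}M+\sum_{k\ge1}\lambda_k(-s)^k.\tag{7}$$
The coefficients do not depend on $s$, and they satisfy
$$\lambda_k\ge0,\qquad\sum_k\lambda_k\le1,\qquad\lambda_1=\tfrac12p_i\|u(i)-u(j)\|^2.$$
The left side of (7) is nonnegative, so $s\lambda_1\le\beta+s^2+o(1)$. Taking $s=\sqrt\beta/m$ gives $\limsup_n\lambda_1=O(\sqrt\beta)$.

Since $u$ sums to zero on $I$, it follows that $\limsup_nu_I=O(\beta^{1/4})$. The same argument with $q$ and pairs in $J$ bounds $v_J$. Now (6) gives $\beta=O(\delta^{1/2}\beta^{1/4}+\delta)$, that is, $\beta=O(\varepsilon^{2/3})$. ∎

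### C.2 Lower bounds in Theorem 2

Here $p_i=a_i/n$ and $q_i=b_i/n$. By a *kernel* we mean a positive semidefinite function of $(A,B)$. Sums and products of kernels are kernels, and so is any function $w(p)w(q)$. Put
$$z_i=\frac{c_{ii}}{np_iq_i},\qquad y_i=z_i-1.$$
Both are kernels, because $y_i=\frac1n\langle\chi_i(A),\chi_i(B)\rangle$ with $\chi_i(A)=\mathbf 1\{A=i\}/p_i-1$.

**Lemma 3.** *Let $K$ be a continuous, class-symmetric kernel on $\varepsilon$-balanced labelings. Suppose that $K\ge0$ with equality exactly on zero-diagonal matrices, that $K=b$ whenever $c_{ij}=a_ib_j/n$, and that $K(A,A)\le L$. Then some measure with all the properties in Theorem 2 has gap $b/(2L)$.*

*Proof.* The kernel $Q=\sum_i(p_iq_i)^{3/2}z_iy_i^2$ is nonnegative. It vanishes when the diagonal is zero and when $c_{ij}=a_ib_j/n$. Also $Q(A,A)=\sum_i(1-p_i)^2>0$. Set
$$M=\frac K{2L}+w(p)w(q)\,Q,\qquad w(p)=\Big(\frac{1-K(A,A)/(2L)}{Q(A,A)}\Big)^{1/2}>0.$$
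This is a kernel with $M(A,A)=1$, so it is Euclidean and at most $1$. All properties except maximal agreement are now immediate.

If $M(A,B)=1$, then $A$ and $B$ have the same feature vector for every kernel summand of $M$. One such summand is $w(p)w(q)(p_iq_i)^{3/2}y_i^3$. So $\chi_i(A)^{\otimes3}$ is a positive multiple of $\chi_i(B)^{\otimes3}$ for each $i$. Comparing the signs of the entries $(x,x,x)$ gives $A=B$. ∎

**Four or more classes.** Let $s=\varepsilon^{1/2}$, $T=\varepsilon^{1/6}$, and
$$K=\sum_iz_i\Big[s^2+sT(p_i+q_i)+T^2p_iq_iy_i+(p_iq_i)^{3/2}y_i^2\Big].$$
With $b=ms^2+2sT\ge2\varepsilon^{2/3}$, this expands to
$$K=b+\sum_i(s+Tp_i)(s+Tq_i)\,y_i+T^2\sum_ip_iq_iy_i^2+Q.$$
So $K$ is a kernel, and it equals $b$ when $c_{ij}=a_ib_j/n$.

The last two terms in each bracket sum to at least $-T^4\sqrt{p_iq_i}/4$. Since $T^4=sT$, each bracket is positive. Thus $K\ge0$, with equality exactly when all $z_i$ vanish. For $A=B$ we have $y_i\le z_i=1/p_i\le1/\varepsilon$, so each summand is at most $5$. Lemma 3 gives $\beta_m(\varepsilon)=\Omega(\varepsilon^{2/3})$.

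**Three classes.** Draw $x_1,x_2,x_3$ independently and uniformly from $[n]$. Let $F_A$ be the event that $A(x_k)=k$ for at least two indices $k$. Its probability $\mu(p)$ is at least the product of the two largest $p_i$, so $\mu(p)\ge(1-\max_ip_i)/6$. Put
$$z_F=\frac{\mathbb P(F_A\cap F_B)}{\mu(p)\mu(q)}.$$
Then $z_F-1$ is a covariance, hence a kernel. It is continuous and class-symmetric, and it vanishes when $c_{ij}=a_ib_j/n$. Any two majorities of three indices intersect, so $z_F=0$ on zero-diagonal matrices.

The value $z_F(A,A)=1/\mu(p)$ is large only when one class contains almost all elements. For such labelings we switch to the kernels $y_i$. Let
$$\tau=\varepsilon^{1/2},\quad T=\varepsilon^{-1/6},\quad\delta=\tfrac12\varepsilon^{1/3},\quad b=3\tau^2+2\tau T,\quad s=\frac b{3\tau+T},\quad\gamma=b-3s^2.$$
Then $b=\Theta(\varepsilon^{1/3})$, $\tau\le s\le2\tau$, and $\gamma=bT^2/(3\tau+T)^2\in[0,b]$.

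Choose a continuous $\varphi\colon[0,1]\to[0,1]$ that equals $0$ on $[0,1-\delta]$ and $1$ on $[1-\delta/2,1]$. At most one $\varphi(p_i)$ is nonzero. Define
$$\psi(p)=1-\sum_i\varphi(p_i),\qquad\xi_i(p)=s\psi(p)+\tau(1-\psi(p))+T\varphi(p_i),$$
$$K=b+\sum_i\xi_i(p)\xi_i(q)\,y_i+\gamma\,\psi(p)\psi(q)(z_F-1).$$
This is a kernel, and it equals $b$ when $c_{ij}=a_ib_j/n$. Our parameters satisfy $3s^2+\gamma=s(3\tau+T)=3\tau^2+2\tau T=b$. Expanding bilinearly in $\psi$ and $1-\psi$ therefore gives
$$\sum_i\xi_i(p)\xi_i(q)+\gamma\,\psi(p)\psi(q)=b+T^2\sum_i\varphi(p_i)\varphi(q_i),$$
and so
$$K=\sum_i\xi_i(p)\xi_i(q)\,z_i+\gamma\,\psi(p)\psi(q)\,z_F-T^2\sum_i\varphi(p_i)\varphi(q_i).$$

If the last sum vanishes, then $K\ge0$, with equality exactly when the diagonal is zero. Otherwise $\varphi(p_i)\varphi(q_i)>0$ for a unique $i$. Then $c_{ii}/n\ge p_i+q_i-1>0$, and
$$z_i\ge1-\frac{\delta^2}{(1-\delta)^2}\ge1-\varepsilon^{2/3}.$$
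Since $\xi_i(p)\ge(\tau+T)\varphi(p_i)$ and $\tau/T=\varepsilon^{2/3}$, we get
$$K\ge T^2\varphi(p_i)\varphi(q_i)\big[(1+\varepsilon^{2/3})^2(1-\varepsilon^{2/3})-1\big]>0.$$

Finally, $\psi(p)>0$ implies $\mu(p)\ge\delta/12$. Hence
$$K(A,A)\le b+\sum_i\big(2\tau+T\varphi(p_i)\big)^2\,\frac{1-p_i}{p_i}+\frac{12b}\delta=O\Big(\frac{\tau^2}\varepsilon+T^2\delta+\frac b\delta\Big)=O(1).$$
Lemma 3 gives $\beta_3(\varepsilon)=\Omega(\varepsilon^{1/3})$. ∎

### C.3 Proof of Statement 1

**Upper bound.** A sample from $\pi^s$ can be obtained from a sample from $p\otimes p$ by turning some pairs $(i,i)$ into $(i,j)$ and some pairs $(j,j)$ into $(j,i)$. The original pairs $(i,j)$ and $(j,i)$ are untouched, and each has mass $p_ip_j>\varepsilon$. So all intermediate labelings are $\varepsilon$-balanced with probability $1-o(1)$, uniformly in $s$.

By monotonicity, $0\le\mathbb E_{\pi^s}M\le\beta+o(1)$. Hence the sum in (7) has absolute value at most $\beta+o(1)$ on $[0,1/m]$. Truncating it at degree $d=\lceil\log_2(1/\beta)\rceil$ changes it by at most $\beta$.

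Markov's inequality states that a polynomial of degree at most $d$, bounded in absolute value by $H$ on an interval of length $\ell$, has derivative at most $2d^2H/\ell$ in absolute value there. Thus $\limsup_n\lambda_1=O(\beta\log^2(1/\beta))$, and the same bound holds for $q$ and $J$. Now (6) gives
$$\beta=O\big(\sqrt{\varepsilon\beta}\,\log(1/\beta)+\varepsilon\big),$$
so $\beta=O(\varepsilon\log^2(1/\varepsilon))$.

**Lower bound.** Write $x_i=c_{ii}/n$ and consider the kernel
$$K=m+2+\sum_i\big[(1+p_i)(1+q_i)y_i+p_iq_iy_i^2\big]=\sum_i\Big[\frac{x_i+x_i^2}{p_iq_i}+\frac{x_i}{p_i}+\frac{x_i}{q_i}-x_i\Big].$$
The $i$-th summand on the right is positive unless $x_i=0$. It strictly increases when $x_i$ and one of $p_i,q_i$ grow by the same amount. It does not decrease when $p_i$ or $q_i$ alone is lowered. So $K$ is monotone and has minimal agreement.

Also $K(A,A)\le L$ for some $L=O(1/\varepsilon)$. Set $M(A,B)=K(A,B)/(2L)$ for $A\ne B$, and $M(A,A)=1$. This only raises the diagonal of a positive semidefinite matrix, so $M$ is Euclidean. It is monotone and has asymptotic baseline $(m+2)/(2L)=\Omega(\varepsilon)$. ∎

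## D Binary measures

### D.1 Comparing good measures with CC

**Lemma 4.** *Let $M=\mathrm{cov}/N(p,q)$ be good.*

*(a) $\min(V_A,V_B)\le N(p,q)\le\max(V_A,V_B)$.*

*(b) Let $\mu=\min(p,1-p,p',1-p')$. If $|p-p'|\le\delta\mu$ with $\delta\le1/4$, then $N(p',q)/N(p,q)=1+O(\delta)$, with an absolute constant.*

*Proof.* (a) By the two symmetries, assume that $p$ is the smallest of $p,1-p,q,1-q$. Write matrices as $(c_{11},c_{10},c_{01},c_{00})$, and put $d=n-a_1-b_1\ge0$. Maximal agreement gives $N(t,t)=t(1-t)$, so $M(0,k,k,d)=-k/(k+d)$. Comparing $(0,a_1,b_1,d)$ with the cases $k=b_1$ and $k=a_1$ yields
$$-\frac q{1-p}\le-\frac{pq}{N(p,q)}\le-\frac p{1-q},$$
which is the claim.

(b) We may assume that $q\le1/2$ and $p'=p+h$ with $h>0$. There are normalized matrices with margins $p,q$ and $\mathrm{cov}=\pm q\mu/2$. Both have true-negative mass at least $\mu/4\ge h$. Turning mass $h$ of true negatives into false negatives cannot increase $M$, so
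$$\frac{\mathrm{cov}-hq}{N(p',q)}\le\frac{\mathrm{cov}}{N(p,q)}.$$
The two signs give $1-2\delta\le N(p',q)/N(p,q)\le1+2\delta$. ∎

We will use the identities
$$\frac{\mathrm{cov}}{V_A}=1-\frac{c_{10}}{a_1}-\frac{c_{01}}{a_0},\qquad\frac{\mathrm{cov}}{V_B}=1-\frac{c_{01}}{b_1}-\frac{c_{10}}{b_0}.\tag{8}$$
Both quantities lie in $[-1,1]$, and their product is $\mathrm{CC}^2$. Put $\nu=\min(V_A,V_B)/\max(V_A,V_B)$. By (8) and Lemma 4(a), $M$ and CC have the same sign, and
$$\mathrm{CC}^2\le\nu,\qquad\mathrm{CC}^2\le|M|\le|\mathrm{CC}|/\sqrt\nu.\tag{9}$$

Let $e$ be the fraction of elements on which $A$ and $A'$ differ. Then
$$\mathrm{CC}(A,A')\to1\quad\Longleftrightarrow\quad e=o(V_A).\tag{10}$$
Indeed, if $\mathrm{CC}\to1$, the four error ratios in (8) tend to zero. So $b_i/a_i\to1$, and the number of errors is $o(\min(a_0,a_1))$. Conversely, the variance of $A-A'$ is at most $e$, so $e=o(V_A)$ forces the correlation to tend to $1$.

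### D.2 Proof of Theorem 3

**Sufficiency.** By Lemma 1, it is enough to show that $M(A,A')\to1$ implies $M(A,B)-M(A',B)\to0$ along any sequence of triples. By (B) and (10), we have $e=o(V_A)$, and so $V_{A'}/V_A\to1$. Passing to a subsequence, there are two cases.

If $V_B/V_A\to0$, both scores tend to zero by (9) and (A).

If $V_B/V_A$ is bounded away from zero, then $N(p,q)=\Omega(V_A)$ by Lemma 4(a). The two covariances differ by at most $e=o(V_A)$, and $N(p',q)/N(p,q)\to1$ by Lemma 4(b). Since $|M|\le1$, the scores differ by $o(1)$.

**Necessity of (A).** Suppose that $\mathrm{CC}(A,B)\to0$ while $|M(A,B)|$ stays away from zero. By (9), $\nu\to0$. Using the symmetries, we may assume that $V_B=o(V_A)$ and $q\le1/2$, so $q=o(V_A)$.

After replicating the elements if needed, modify $A$ only on the positives of $B$, so that the resulting $A'$ has the same fraction of positives in both classes of $B$. Then $M(A',B)=0$, while $M(A,A')\to1$ by (10) and (9). This contradicts Lemma 1.

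**Necessity of (B).** Let $M(A,A')\to1$, and let $c_{ij},a_i,b_i$ refer to this pair. We may assume that $a_1$ is the smallest of the four class sizes. By Lemma 4(a), $\mathrm{cov}/V_A\ge M\to1$. So $c_{10}/a_1\to0$ and $c_{01}/a_0\to0$ by (8). It follows that $c_{10}/b_0\to0$ and $b_0/n\ge\frac12-o(1)$.

Whenever $c_{01}>0$, let $B$ be positive exactly on the elements counted by $c_{01}$. Then $M(A,B)<0$, so Lemma 1 and (9) give
$$o(1)\ge M(A',B)\ge\mathrm{CC}(A',B)^2=\frac{c_{01}b_0}{b_1(n-c_{01})}.$$
Hence $c_{01}/b_1\to0$. Both expressions in (8) now tend to $1$, so $\mathrm{CC}(A,A')\to1$.

**Euclidean measures.** For $\pi=\mathcal C/n$ we have $\rho(\pi)=|\mathrm{CC}(\mathcal C)|$. By Lemma 4(b), symmetry, and the law of large numbers, $\mathbb E_\pi M\to M(\mathcal C)$. A good measure has constant baseline $0$, so Lemma 2 gives $|M(\mathcal C)|\le|\mathrm{CC}(\mathcal C)|$. ∎

### D.3 Proof of Corollary 2

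The case $r=0$ is CC. For $r>0$,
$$\Big(\frac{V_A^r+V_B^r}2\Big)^{-1/r}=\frac{2^{1/r}}{\Gamma(1/r)}\int_0^\infty e^{-tV_A^r}\,e^{-tV_B^r}\,t^{1/r-1}\,dt$$
is a kernel. Its product with $\mathrm{cov}$ is the kernel $\mathrm{GM}_r$, and $\mathrm{GM}_r(A,A)=1$. So $\mathrm{GM}_r$ is the cosine between unit vectors, which are distinct for distinct labelings by maximal agreement. The angle between these vectors is a metric.

For $r<0$, let $A$ have two equal classes, and let $B$ have a single positive, which is also positive in $A$. As $n\to\infty$, we get $\mathrm{CC}\to0$ and $\mathrm{GM}_r\to2^{1/r-1}>0$, so (A) fails.

Finally, binary SBA equals $(1+\mathrm{GM}_{-1})/2$. For $m\ge3$, SBA is tolerant and has minimal agreement and a constant baseline, so it is not metrizable by Corollary 1. ∎
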